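# One Size Fits All Tails: A Single Predictor for Every Law Invariant Risk Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive learning begins with a choice: a risk measure is fixed, and a predictor is trained for it. We show that in regression this choice can be skipped, at the cost of a factor of at most two. Consider a bounded hypothesis class of pseudo-dimension $d$ and an arbitrary data distribution. From $n$ samples we learn *one* predictor that competes under *all* law invariant coherent risk measures and *all* rearrangement invariant norms at once. Under each of them, its risk is at most twice that of the best hypothesis for that risk measure, plus $\phi(O(d/n))$, where $\phi$ is the fundamental function. The same predictor is asymptotically optimal on average. We determine the best possible factor for each individual risk measure, show that the remainder is optimal up to a constant, and prove that no predictor inside the class can achieve any finite factor. We also treat unbounded classes and other loss functions, and give an efficient reduction to least absolute deviation regression.

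## 1 Introduction

Readers who prefer a non-technical account may start with Appendix A.4.

A predictor with small average loss can still fail badly in rare cases. The usual remedy is to minimize a risk measure $R$ of the loss $L$ instead of its expectation. A popular example is the $f$-divergence risk measure
$$R(L)=\sup\{\mathbb E_Q[L]: d_f(Q,P)\le r\}. \tag{1}$$
Fröhlich and Williamson (2023) showed how to build a risk measure for any prescribed tail behaviour. They identified the *fundamental function* $\phi_R(t)$, the risk assigned to an event of probability $t$, as the main carrier of tail sensitivity. Their work leaves two questions. Which risk measure should one use? And how does $\phi_R$ govern what can be achieved from a finite sample?

The first question looks unavoidable. Even in a one-parameter linear model, every hypothesis can be worse than the best one by an arbitrarily large factor, either on average or in the tail (Proposition 4.1). We show that this conflict almost disappears once the learner may leave the hypothesis class.

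Write $L_h=|Y-h(X)|$, and let $\mathcal H$ be a $[0,1]$-valued class of pseudo-dimension $d$. We construct a predictor $\hat h$ such that, with probability at least $1-\delta$,
$$R(L_{\hat h})\le 2\inf_{h\in\mathcal H}R(L_h)+\phi_R\Big(C\,\frac{d+\log(1/\delta)}{n}\Big)\qquad\text{for all }R\text{ simultaneously.} \tag{2}$$
The best hypothesis on the right changes with $R$, while $\hat h$ does not. Nothing is assumed about the distribution of $(X,Y)$. In particular, the labels may have arbitrarily heavy tails and the model may be misspecified.

### 1.1 Related Work

**One risk measure at a time.** Rates for estimating or minimizing a given risk measure were obtained by Bartl and Tangpi (2020), Levy et al. (2020), Duchi and Namkoong (2021), Li (2026) and Aigner-Horev et al. (2026), among others. Leqi et al. (2022) prove uniform convergence for many risk functionals at once, but each functional still has its own minimizer. For the zero-one loss, every risk measure is an increasing function of the error probability (cf. Hu et al., 2018), so the conflict studied here does not arise.

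**All norms at once.** Solutions that are approximately optimal for many symmetric norms are known in combinatorial optimization (Azar et al., 2004; Goel and Meyerson, 2006). Closest to us is facility location on the line. There the median of a known point set is within a factor $2$ of optimal for the maximum distance (Procaccia and Tennenholtz, 2013), and within $2^{1-1/p}$ for the $\ell_p$ norm (Feigenbaum et al., 2017). This corresponds to our problem with no inputs and a known distribution. In agnostic learning the conditional median cannot be estimated, and our task is to obtain its guarantee without knowing it.

**Many losses at once.** An omnipredictor (Gopalan et al., 2022; 2024) is trained once and then post-processed differently for each loss. In (2) the prediction itself is the same for all $R$. Outcome indistinguishability (Gopalan et al., 2023) suggests another route to a qualitative form of (2) for bounded labels, but its additive guarantees do not give the rate $d/n$. Our aggregation step follows the approachability method of Blackwell (1956), as used for several objectives by Chernov and Vovk (2009) and Lee et al. (2022). The weight update is that of Cesa-Bianchi et al. (2007).

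**Rates without logarithms.** We use the optimal realizable learner of Hanneke (2016) as a black box. Aden-Ali et al. (2023) obtain logarithm-free rates for realizable regression. Agnostic classification with small error is studied by Hanneke et al. (2024) and Asilis et al. (2025). We claim no priority for the special case of binary classification.

### 1.2 Contributions

We attach to each risk measure a number $\rho_R\in[1,2]$, its *price*. It equals $1$ for the expectation, and for spectral risk measures and Marcinkiewicz norms it can be read off the fundamental function. Our results are as follows.

- One predictor attains the factor $\min\{2,(1+\varepsilon)\rho_R\}$ for all $R$ and all $\varepsilon$ (Theorem 3.1). The remainder contains no factor $\log n$.
- The price $\rho_R$, the constant $2$ and the remainder in (2) are all optimal, and leaving the class is necessary (Proposition 4.1).
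- For unbounded classes a purely multiplicative bound holds outside one event of probability $O(d/n)$ (Theorem 5.1).
- For any loss on finite sets, the best factor attainable by learning equals the best factor in the decision problem with a known distribution (Theorem 6.1).
- Any efficient learner for the mean absolute error yields an efficient learner for all risk measures at once (Proposition 7.1).

### 1.3 Use in Machine Learning

Training with (1) requires a divergence and a radius. Both describe a future distribution shift about which the training data say little. Moreover, one deployed model often serves users with different attitudes to risk. Inequality (2) provides a model that none of these users can improve by more than a factor of two by retraining within $\mathcal H$, up to the unavoidable remainder. A user who cares only about the average loses asymptotically nothing.

### 1.4 Notation and Assumptions

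The data are independent copies of $(X,Y)$, with $X$ in a measurable space $\mathcal X$ and $Y$ real. Risks, and the symbols $P$ and $\mathbb E$, refer to a fresh copy with the training sample held fixed. Learning rules may use auxiliary randomness. We make the measurability assumptions customary in VC theory.

The *pseudo-dimension* of $\mathcal H$ is the VC dimension of the sets $\{(x,c):c<h(x)\}$, $h\in\mathcal H$. We assume it is at most $d$, where $d\ge1$. Throughout, $\delta\in(0,1/2]$ and $u^+=\max(u,0)$. The indicator of $A$ is $\chi_A$, and $C$ is an absolute constant that may change between occurrences. For a random variable $L\ge0$ we write $L^*$ for its decreasing rearrangement on $[0,1]$. For $t\in(0,1]$ we put
$$K_t(L):=\int_0^tL^*(\omega)\,d\omega=t\operatorname{CVar}_{1-t}(L)=\min_{z\ge0}\big\{tz+\mathbb E(L-z)^+\big\}. \tag{3}$$
The last expression is the formula of Rockafellar and Uryasev (2000).

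## 2 Risk Measures and Their Price

**Definition 2.1.** We denote by $\mathcal R$ the set of functionals on nonnegative random variables of the form
$$R(L)=\sup_{Z\in\mathcal Z}\int_0^1L^*(\omega)Z(\omega)\,d\omega,\qquad R(1)=1,$$
where $\mathcal Z$ is a set of nonnegative decreasing functions. The fundamental function is $\phi_R(t)=R(\chi_{[0,t]})$ for $t\le1$, and $\phi_R(t)=1$ for $t>1$.

The set $\mathcal R$ contains all law invariant coherent risk measures with the Fatou property (Kusuoka, 2001). It also contains all normalized rearrangement invariant Banach function norms (Bennett and Sharpley, 1988, Chapter 2). Thus divergence and spectral risk measures are included, as are Orlicz, Lorentz and Marcinkiewicz norms. The value $+\infty$ is allowed.

Hardy's lemma states that $\int_0^ta\le\int_0^tb$ for all $t$ implies $\int aZ\le\int bZ$, whenever $a,b\ge0$ and $Z\ge0$ is decreasing. Hence
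$$K_t(L)\le K_t(L_1)+K_t(L_2)\ \ \forall t\quad\Longrightarrow\quad R(L)\le R(L_1)+R(L_2)\ \ \forall R\in\mathcal R. \tag{4}$$

For $s\in(0,1]$, let $D_sL$ be the product of $L$ with an independent Bernoulli$(s)$ variable. This is the classical dilation operator in probabilistic form. Since $K_t(D_sL)=sK_{\min(1,t/s)}(L)$, implication (4) gives
$$R(D_sL)\le R(D_{s'}L)\le \frac{s'}{s}R(D_sL),\qquad 0<s\le s'\le1. \tag{5}$$

**Definition 2.2.** The *price* of $R\in\mathcal R$ is
$$\rho_R:=\sup_L\frac{R(2D_{1/2}L)}{R(L)},$$
where $L$ ranges over the bounded, nonnegative, nonzero random variables.

The price measures how much a fair double-or-nothing gamble can increase the risk. By monotone convergence, $R(2D_{1/2}L)\le\rho_RR(L)$ also holds for unbounded $L$.

**Proposition 2.3.** For every $R\in\mathcal R$,
$$1\le 2\sup_{0<t\le1}\frac{\phi_R(t/2)}{\phi_R(t)}\le\rho_R\le2.$$
The middle inequality is an equality for spectral risk measures and for Marcinkiewicz norms.

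*Proof.* The outer inequalities follow from (5), and the middle one from taking $L$ to be an indicator. A spectral risk measure is $R(L)=\int_0^\infty\phi_R(P(L>z))\,dz$, and $D_{1/2}$ halves each probability in this integral. A Marcinkiewicz norm is $R(L)=\sup_t\phi_R(t)K_t(L)/t$. As $\phi_R(t)/t$ decreases, $R(D_{1/2}L)=\sup_{u\le1}\phi_R(u/2)K_u(L)/u$. In both cases the reverse inequality follows. ∎

**Example 2.4.** The expectation has price $1$, and the $\mathcal L^p$ norm has price $2^{1-1/p}$. The spectral risk measure MaxVar, with $\phi(t)=1-(1-t)^2$, has price $3/2$. The Lorentz norm of $\operatorname{LlogL}$ has price $1+\log2$. The price of $\operatorname{CVar}_\alpha$ is $\min\{2,1/(1-\alpha)\}$.

## 3 One Predictor for All Risk Measures

For $\varepsilon\in(0,1]$ put
$$\eta_\varepsilon:=C\,\frac{\log(2/\varepsilon)}{\varepsilon}\cdot\frac{d+\log(1/\delta)}{n}.$$

**Theorem 3.1.** Let $\mathcal H$ be a class of functions $\mathcal X\to[0,1]$ of pseudo-dimension at most $d$. There is a learning rule, depending only on $\mathcal H$ and $\delta$, that maps $n$ samples to a function $\hat h:\mathcal X\to[0,1]$ with the following property. For every distribution of $(X,Y)$, with probability at least $1-\delta$,
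$$R(L_{\hat h})\le\min\{2,(1+\varepsilon)\rho_R\}\,\inf_{h\in\mathcal H}R(L_h)+\phi_R(\eta_\varepsilon)\qquad\forall R\in\mathcal R,\ \forall\varepsilon\in(0,1].$$

Taking $\varepsilon=1$ gives (2).

**Example 3.2.** The predictor $\hat h$ solves the distributionally robust problem (1) within a factor of two, for every divergence and every radius $r$. With $\eta=\eta_1<1$, the remainder is at most

- $\eta/(1-\alpha)$ for $\operatorname{CVar}_\alpha$,
- $\eta+\sqrt{r\eta}$ for the $\chi^2$ divergence,
- $(r+\log2)/\log(1/\eta)$ for the Kullback-Leibler divergence.

### 3.1 From Stop-Loss Bounds to Risk

The learner never evaluates a risk measure. It controls a one-parameter family of expectations instead.

**Proposition 3.3.** In the setting of Theorem 3.1 there is a learning rule such that, with probability at least $1-\delta$,
$$\mathbb E(L_{\hat h}-2\tau)^+\le(1+\varepsilon)\inf_{h\in\mathcal H}\mathbb E(L_h-\tau)^++\eta_\varepsilon\qquad\forall\tau\in[0,1],\ \forall\varepsilon\in(0,1]. \tag{6}$$

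*Proof.* See Appendix A.2. ∎

*Proof of Theorem 3.1.* Fix $h$ and $\varepsilon$, and let $\Lambda=2D_{(1+\varepsilon)/2}L_h$. By (5),
$$R(\Lambda)\le\min\{2,(1+\varepsilon)\rho_R\}\,R(L_h).$$
Moreover, $\mathbb E(\Lambda-2\tau)^+=(1+\varepsilon)\mathbb E(L_h-\tau)^+$ for all $\tau\ge0$.

Since $L_{\hat h}\le L_h+1$, inequality (6) also holds for $\tau>1$. So (3) gives $K_t(L_{\hat h})\le K_t(\Lambda)+\eta_\varepsilon$. Formula (3) also gives $K_t(L_h)\le K_t(\Lambda)$, whence $K_t(L_{\hat h})\le K_t(\Lambda)+t$. Together,
$$K_t(L_{\hat h})\le K_t(\Lambda)+\min(t,\eta_\varepsilon).$$
The last term is $K_t$ of the indicator of an event of probability $\min(1,\eta_\varepsilon)$. Now apply (4). ∎

### 3.2 Aggregating Bands

Think of a pair $(h,\tau)$ as a band of radius $\tau$ around $h$, which is charged the distance from $Y$ to the band. The best bands of different radii may have very different centres. The next lemma shows that after doubling the radii, all bands can be given a common centre at no cost, whatever the label turns out to be.

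**Lemma 3.4.** Let $b_j\in[0,1]$, $\tau_j\ge0$ and $w_j>0$ for $j$ in a finite nonempty set. There is $a\in[0,1]$ such that
$$\sum_jw_j(|y-a|-2\tau_j)^+\le\sum_jw_j(|y-b_j|-\tau_j)^+\qquad\forall y\in\mathbb R.$$

*Proof.* Denote the right side by $H(y)$, and put $W(u)=\sum_jw_j(u-2\tau_j)^+$ for $u\ge0$. The function $W$ is convex with $W(0)=0$, hence superadditive. It vanishes up to $u_0=2\min_j\tau_j$ and increases strictly afterwards. Let $r(y)\ge u_0$ be the solution of $W(r(y))=H(y)$. We need a point that lies in $[0,1]$ and in every interval $[y-r(y),y+r(y)]$.

By the triangle inequality,
$$W(|y-y'|)\le H(y)+H(y')=W(r(y))+W(r(y'))\le W(r(y)+r(y')).$$
Therefore $|y-y'|\le r(y)+r(y')$, so any two of the intervals meet. Each of them also meets $[0,1]$, because $W(\operatorname{dist}(y,[0,1]))\le H(y)$. Compact intervals that meet pairwise have a common point, namely the supremum of their left endpoints. ∎

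A *candidate* is a triple $(h_j,\tau_j,\varepsilon_j)$ with $h_j:\mathcal X\to[0,1]$, $\tau_j\in[0,1]$ and $\varepsilon_j\in(0,1]$.

**Proposition 3.5.** Let $Y$ be bounded. Fix finitely many candidates with weights $\pi_j>0$ and $\sum_j\pi_j\le1$. From $n$ samples one can compute $\hat h:\mathcal X\to[0,1]$ such that, with probability at least $1-\delta$, for all $j$,
$$\mathbb E(L_{\hat h}-2\tau_j)^+\le(1+\varepsilon_j)\,\mathbb E(L_{h_j}-\tau_j)^++\frac{C\log(1/(\pi_j\delta))}{\varepsilon_jn}.$$

*Proof.* See Appendix A.1. ∎

### 3.3 Choosing the Candidates

Applying Proposition 3.5 to a cover of $\mathcal H$ would give $d\log n$ in place of $d$. The logarithm arises because hypotheses that rarely err can place their errors almost anywhere.

We avoid it by first learning a corridor from small, greedily chosen committees of hypotheses. Clipping a good hypothesis to this corridor barely hurts it. On the other hand, the errors of *all* clipped hypotheses lie in one small set, so few candidates suffice to cover them. Appendix A.2 carries this out.

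## 4 Optimality

**Proposition 4.1.**

**(a) The price cannot be lowered for any risk measure.** Let $R\in\mathcal R$ and $\gamma\in(0,1)$. There are a distribution, a two-element class $\mathcal H$ with $\min_hR(L_h)>0$, and $\varepsilon>0$ such that every function $g$ satisfies
$$\mathbb EL_g\le(1+\varepsilon)\min_h\mathbb EL_h\quad\Longrightarrow\quad R(L_g)\ge(\rho_R-\gamma)\min_hR(L_h).$$

**(b) The constant 2 cannot be lowered, even at the expense of the average.** For all $M<\infty$ and $\gamma>0$ there are a distribution, a two-element class and a level $\alpha$ with the following property. Every function within a factor $M$ of the best hypothesis for $\mathbb E$ loses a factor of at least $2-\gamma$ for $\operatorname{CVar}_\alpha$.

**(c) The remainder is necessary.** Let $\mathcal H$ be $\{0,1\}$-valued with VC dimension $d\ge2$, and let $\delta\le1/100$. For every learning rule there is a distribution with $L_h=0$ for some $h\in\mathcal H$ such that, with probability greater than $\delta$,
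$$R(L_{\hat h})\ge\frac12\,\phi_R\Big(\frac1C\min\Big\{1,\frac{d+\log(1/\delta)}n\Big\}\Big)\qquad\forall R\in\mathcal R.$$

**(d) The learner must leave the class.** For every $M<\infty$ there are a distribution and a level $\alpha$ such that the class $\{x\mapsto\theta x:\theta\in[0,1]\}$ has the following property. Every function in its linear span loses a factor of at least $M$, for $\mathbb E$ or for $\operatorname{CVar}_\alpha$.

*Proof.* (a) Choose a nonzero $X$ with values in $[0,1/2]$ and a number $b\in(0,1/2)$ such that
$$(1-2b)R(2D_{1/2}X)>(\rho_R-\gamma)R(X).$$
Let $Y=1/2+\sigma X$, where $\sigma$ is an independent sign with $P(\sigma=1)=1/2+b$. Take $h_0=1/2$ and $h_1(x)=1/2+x$. Then $L_{h_0}=X$, and $L_{h_1}$ has the law of $2D_{1/2-b}X$. By (5), $R(L_{h_1})>(\rho_R-\gamma)R(L_{h_0})$.

Conditioning on $X$ shows that $\mathbb EL_g-\mathbb EL_{h_1}\ge2b\,\mathbb E|g(X)-h_1(X)|$ for every $g$. If no $\varepsilon$ worked, there would be functions $g_k\to h_1$ in $\mathcal L^1$ with $R(L_{g_k})\le(\rho_R-\gamma)R(L_{h_0})$. Along a subsequence, $L_{g_k}^*\to L_{h_1}^*$ almost everywhere. Fatou's lemma in Definition 2.1 then gives a contradiction.

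(b) Let $\mathcal X$ be a single point, $Y\sim\text{Bernoulli}(p)$, $\mathcal H=\{0,1/2\}$ and $\alpha=1-p$. If $\mathbb EL_g\le Mp$, then $|g|\le Mp/(1-p)$. Hence $\operatorname{CVar}_\alpha(L_g)\ge1-Mp/(1-p)$, whereas the hypothesis $1/2$ has risk $1/2$. Take $p$ small.

(c) Round $\hat h$ to a classifier. By the lower bounds of Ehrenfeucht et al. (1989) and Blumer et al. (1989), there is a realizable distribution under which, with probability greater than $\delta$, its error probability is at least the displayed argument of $\phi_R$. On the error event, $L_{\hat h}\ge1/2$.

(d) Let $(X,Y)=(1,1)$ with probability $p\le1/2$, and $(X,Y)=(\sqrt p,0)$ otherwise. Put $\alpha=1-p$. The slope $\theta=0$ has mean loss $p$, and the slope $\theta=1$ has $\operatorname{CVar}_\alpha$ at most $\sqrt p$. Every $\theta\ge1/2$ has mean loss at least $\sqrt p/4$. Every $\theta<1/2$ has $\operatorname{CVar}_\alpha$ at least $1/2$. So every slope loses a factor of at least $1/(4\sqrt p)$. ∎

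Since $\phi_R(t)/t$ decreases, part (c) matches the remainder in (2) up to an absolute constant. For this learning problem the fundamental function therefore determines the optimal remainder, and a more tail-sensitive risk measure needs more data. Part (d) shows that minimizing a risk measure over $\mathcal H$ cannot achieve (2), however that risk measure is designed.

## 5 Unbounded Classes and Deviation Inequalities

If neither the hypotheses nor the labels are bounded, an unobserved event can carry an arbitrarily large loss. By the proof of Proposition 4.1(c), a purely multiplicative bound must exclude an event of probability of order $(d+\log(1/\delta))/n$. Nothing more needs to be excluded or assumed.

**Theorem 5.1.** Let $\mathcal H$ be a real-valued class of pseudo-dimension at most $d$ in which the largest residual on any finite sample attains its minimum. Let $\varepsilon\in(0,1]$. There is a learning rule such that, for every distribution of $(X,Y)$, the following holds with probability at least $1-\delta$. There is an event $A$ with
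$$P(A)\le C\,\frac{\log(2/\varepsilon)}{\varepsilon^2}\cdot\frac{d+\log(1/\delta)}n$$
and
$$R(L_{\hat h}\,\chi_{A^c})\le(\rho_R+\varepsilon)\inf_{h\in\mathcal H}R(L_h)\qquad\forall R\in\mathcal R.$$

*Proof.* See Appendix A.3. ∎

The theorem covers linear regression in $\mathbb R^d$ with no bound on the parameter, no moment condition and no condition on the design. The event $A$ does not depend on $R$. Consequently $\hat h$ inherits every Orlicz deviation inequality enjoyed by any hypothesis.

**Corollary 5.2.** On the event of Theorem 5.1, let $\Psi$ be any finite Young function. Let $m_\Psi$ be the infimum over $\mathcal H$ of the Luxemburg norms $\|L_h\|^L_\Psi$. If $0<m_\Psi<\infty$, then
$$P(L_{\hat h}\ge z)\le P(A)+\frac1{\Psi\big(z/((2+\varepsilon)m_\Psi)\big)}\qquad\forall z>0.$$

*Proof.* A multiple of the Luxemburg norm belongs to $\mathcal R$. So $\|L_{\hat h}\chi_{A^c}\|_\Psi^L\le(2+\varepsilon)m_\Psi$, and Markov's inequality applies. ∎

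**Example 5.3.** Suppose one hypothesis has a small mean error, a second has a small mean squared error, and a third has subexponential errors. Outside $A$, the single predictor $\hat h$ has all three properties.

## 6 Other Loss Functions

Let $\mathcal A$ and $\mathcal Y$ be finite sets of actions and labels, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$. In this section $L_h=\ell(h(X),Y)$. Predictors may randomize, and their randomness is included in the risk.

**Definition 6.1.** A factor $\kappa\ge1$ is *feasible* for $\ell$ if for every law of $Y$ there is a random action $U$, independent of $Y$, such that
$$R(\ell(U,Y))\le\kappa R(\ell(b,Y))\qquad\forall b\in\mathcal A,\ \forall R\in\mathcal R.$$

This condition involves neither inputs nor samples. It nevertheless decides what can be learned.

**Theorem 6.1.** Suppose $\kappa$ is feasible. For every finite class $\mathcal H$ and every $\varepsilon\in(0,1]$ there is a learning rule such that, with probability at least $1-\delta$,
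$$R(L_{\hat h})\le(1+\varepsilon)\kappa\min_{h\in\mathcal H}R(L_h)+\phi_R\Big(\frac{C\kappa\log(n|\mathcal H|/\delta)}{\varepsilon n}\Big)\qquad\forall R\in\mathcal R.$$
Conversely, if such rules exist with any argument of $\phi_R$ that tends to zero as $n\to\infty$, then $\kappa$ is feasible.

*Proof.* Inverting (3) gives $\mathbb E(L-z)^+=\sup_t\{K_t(L)-tz\}$. Feasibility, applied to all $\operatorname{CVar}_\alpha$, therefore implies
$$\mathbb E(\ell(U,Y)-z)^+\le\mathbb E(\kappa\ell(b,Y)-z)^+\qquad\forall b\in\mathcal A,\ z\ge0.$$
By the minimax theorem, for any finite list $(b_j,z_j)$ with weights $w_j>0$ there is a random action $U$ with
$$\sum_jw_j\,\mathbb E(\ell(U,y)-z_j)^+\le\sum_jw_j(\kappa\ell(b_j,y)-z_j)^+\qquad\forall y\in\mathcal Y.$$

Divide this inequality by $\kappa$ and use it in place of Lemma 3.4 in Appendix A.1. Take $\varepsilon_j=\varepsilon$ and uniform weights on the pairs $(h,z)\in\mathcal H\times\{0,1/n,\dots,1\}$, and output the uniform mixture of the $n$ predictors. Let $\eta$ denote the displayed argument of $\phi_R$. Rounding $z$ costs $O(1/n)$, and $z>1$ is trivial. So for all $h$ and $z\ge0$,
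$$\mathbb E(L_{\hat h}-z)^+\le(1+\varepsilon)\mathbb E(\kappa L_h-z)^++\eta\le\mathbb E\big((1+\varepsilon)\kappa L_h-z\big)^++\eta.$$
As $L_{\hat h}\le1$, formula (3) gives $K_t(L_{\hat h})\le(1+\varepsilon)\kappa K_t(L_h)+\min(t,\eta)$. Now (4) applies.

For the converse, let $\mathcal X$ be a single point and $\mathcal H=\mathcal A$. Take a limit point of successful outputs as $n\to\infty$ and then $\varepsilon\to0$. For $\operatorname{CVar}_\alpha$ the remainder vanishes and the risk is continuous in the law of the action. So the limit has factor $\kappa$ for every $\operatorname{CVar}_\alpha$, and hence for all of $\mathcal R$ by (4). ∎

**Example 6.2.** The factor $2$ is feasible for every metric loss on $\mathcal A=\mathcal Y$, such as normalized Hamming or edit distance. Take $U$ to be an independent copy of $Y$, and use $\ell(U,Y)\le\ell(b,U)+\ell(b,Y)$. The resulting sample bound does not depend on the number of labels.

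## 7 Application

The rule behind Theorem 3.1 is designed for statistical optimality, and we do not claim that it is efficient. A simpler rule needs only standard regression software.

**Proposition 7.1.** Let $\mathcal H$ be any $[0,1]$-valued class. Suppose an algorithm, given $n$ samples from any distribution with labels in $[0,1]$, returns a $[0,1]$-valued predictor whose mean absolute error is within $\Delta$ of the best in $\mathcal H$, except with probability $\delta/(n+1)$. Fix $\varepsilon\in(0,1]$. With $2n$ samples, $n+1$ calls and polynomial additional time, one obtains $\hat h$ such that, with probability at least $1-2\delta$,
$$R(L_{\hat h})\le\min\{2,(1+\varepsilon)\rho_R\}\inf_{h\in\mathcal H}R(L_h)+\phi_R\Big(2\Delta+\frac{C\log(n/\delta)}{\varepsilon n}\Big)\qquad\forall R\in\mathcal R.$$

*Proof.* As in Step 0 of Appendix A.2, first clip $Y$ to $[-2,3]$. For a uniform random sign $\sigma$,
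$$(|y-a|-\tau)^+=\mathbb E|y+\sigma\tau-a|-\tau.$$
Clipping $y+\sigma\tau$ to $[0,1]$ changes the right side by a term that does not depend on $a\in[0,1]$. For each $\tau\in\{0,1/n,\dots,1\}$, run the algorithm on these perturbed and clipped labels. It returns a $\Delta$-optimal band of radius $\tau$. Aggregate the bands on fresh samples by Proposition 3.5. This gives (6) with the stated remainder, and the proof of Theorem 3.1 applies.

It remains to compute the point in Lemma 3.4. The function $y\mapsto W(|y-a|)-H(y)$ is convex between consecutive points $b_j\pm\tau_j$, and it does not increase as $y$ moves outward beyond the extreme ones. So only these finitely many labels $y$ need to be checked. One may take for $a$ the largest of $0$ and the corresponding numbers $y-r(y)$. ∎

In words: add symmetric label noise of several magnitudes, fit each noisy data set by least absolute deviations, and combine the fits with one pass of multiplicative weights.

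## 8 Conclusion

Choosing a risk measure for absolute-error regression is worth at most a factor of two. A single predictor is asymptotically optimal on average and pays only the unavoidable price $\rho_R$ under every other risk measure. Its finite-sample remainder is the fundamental function evaluated at order $(d+\log(1/\delta))/n$.

Several points remain open. We have not shown that the dependence on $\varepsilon$ in Theorems 3.1 and 5.1 is optimal. The efficient rule and the rule for general losses lose a logarithm. Finally, the prices are worst-case factors, and we have not measured how much of them is paid on real data.

### Broader Impact Statement

The guarantees compare loss distributions and do not bound the loss of any individual. Where a factor of two matters, or where the exceptional event of Theorem 5.1 could be catastrophic, domain knowledge and a deliberate choice of risk measure remain necessary.

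## A Appendix

### A.1 Proof of Proposition 3.5

Put $\lambda_j=\varepsilon_j/16$ and $w_{1,j}=\pi_j$. In round $t=1,\dots,n$, let $a_t(x)$ be the point given by Lemma 3.4 for the centres $h_j(x)$, the radii $\tau_j$ and the weights $\lambda_jw_{t,j}$. On the sample $(X_t,Y_t)$, set
$$\alpha_{t,j}=(|Y_t-a_t(X_t)|-2\tau_j)^+,\qquad\beta_{t,j}=(|Y_t-h_j(X_t)|-\tau_j)^+,\qquad\xi_{t,j}=\alpha_{t,j}-\beta_{t,j}.$$
Update $w_{t+1,j}=w_{t,j}(1+\lambda_j\xi_{t,j})$. The output is $\hat h=\frac1n\sum_ta_t$.

The analysis uses three properties:
$$\alpha_{t,j},\beta_{t,j}\ge0,\qquad|\xi_{t,j}|\le2,\qquad\sum_j\lambda_jw_{t,j}\xi_{t,j}\le0.$$
By the second the weights stay positive, and by the third their sum never increases. Fixing $j$ and dropping it from the notation, we get
$$\prod_t(1+\lambda\xi_t)\le1/\pi. \tag{7}$$

Let $\mathbb E_t$ denote expectation given the first $t-1$ samples, and put $m_t=\mathbb E_t[(1+\lambda\xi_t)^{-1}]$. The product $\prod_t\big(m_t(1+\lambda\xi_t)\big)^{-1}$ has mean one. By Markov's inequality it is at most $1/(\pi\delta)$, except with probability $\pi\delta$. Combining this with (7),
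$$-\sum_t\log m_t\le\log\frac1{\pi^2\delta}.$$

For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Also $\xi_t^2\le2(\alpha_t+\beta_t)$. Therefore
$$-\log m_t\ge\lambda\,\mathbb E_t\xi_t-2\lambda^2\,\mathbb E_t\xi_t^2\ge\lambda\big[(1-4\lambda)\mathbb E_t\alpha_t-(1+4\lambda)\mathbb E_t\beta_t\big].$$
Since $(1+4\lambda)/(1-4\lambda)\le1+\varepsilon$, summing over $t$ gives
$$\frac1n\sum_t\mathbb E_t\alpha_t\le(1+\varepsilon)\,\mathbb E(L_h-\tau)^++\frac{C\log(1/(\pi\delta))}{\varepsilon n}.$$
By convexity, the left side is at least $\mathbb E(L_{\hat h}-2\tau)^+$. A union bound over $j$ completes the proof. ∎

### A.2 Proof of Proposition 3.3

#### A.2.1 Tools from VC Theory

We use the following standard facts (see Blumer et al., 1989). Let $\Pi(N)$ denote the largest number of traces of a class of sets on $N$ points.

- **V1.** If the VC dimension is at most $d'$ and $N\ge d'$, then $\Pi(N)\le(eN/d')^{d'}$.
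- **V2.** A fixed Boolean combination of $T$ sets, each from a class of VC dimension at most $d'$, ranges over a class of VC dimension at most $CTd'\log(2T)$.
- **V3.** With probability at least $1-\delta$, every set of the class that misses $N$ independent sample points has probability at most $C(\log\Pi(2N)+\log(1/\delta))/N$.

We also use the theorem of Hanneke (2016, Theorem 2). It provides a fixed scheme for extracting an odd number of subsamples $S_1,\dots,S_J$ from a sample of size $n$. Take any concept class of VC dimension $d'$, any target in it, and any rule that returns a consistent concept from the class. Then, with probability at least $1-\delta$, the majority vote of the outputs on $S_1,\dots,S_J$ has error at most $C(d'+\log(1/\delta))/n$.

**Lemma A.1.** Let $P$ be atomless, and let $\mathcal G$ be a class of VC dimension at most $d'$. Let $S\mapsto G(S)\in\mathcal G\cup\{\emptyset\}$ be a rule such that $G(S)$ always contains at most $k$ points of $S$. With probability at least $1-\delta$, the set of points lying in a majority of $G(S_1),\dots,G(S_J)$ has probability at most
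$$C\,\frac{d'+k+\log(1/\delta)}n.$$

*Proof.* Consider the class obtained by deleting at most $k$ points from members of $\mathcal G\cup\{\emptyset\}$. By V2, its VC dimension is at most $C(d'+k)$. For the target $\emptyset$, the rule $S\mapsto G(S)\setminus S$ is consistent, so Hanneke's theorem applies. The deleted points form a null set. ∎

#### A.2.2 Construction and Analysis

We use three independent samples of size $n$ and allow failure probability $C\delta$. Rescaling $n$ and $\delta$ changes only the constant in $\eta_\varepsilon$.

**Step 0: reductions.** Let $\tilde y$ be $y$ clipped to $[-2,3]$. For $a,\tau\in[0,1]$, replacing $y$ by $\tilde y$ lowers both $(|y-a|-2\tau)^+$ and $(|y-a|-\tau)^+$ by exactly $|y-\tilde y|$. It therefore suffices to prove (6) for $Y\in[-2,3]$.

Attach to each observation an independent variable $c$, uniform on $[-2,3]$. The law $P$ of $(X,Y,c)$ is atomless. For any $h:\mathcal X\to[0,1]$ define
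$$\operatorname{Err}(h,\tau)=\{h(x)\le c<y-\tau\}\cup\{y+\tau<c<h(x)\}.$$
Integrating over $c$ gives
$$\mathbb E(L_h-\tau)^+=5\,P(\operatorname{Err}(h,\tau)).$$
The families $\{c<y-\tau\}$ and $\{c>y+\tau\}$ are nested in $\tau$, so each has VC dimension at most one. By V2, the sets $\operatorname{Err}(h,\tau)$ with $h\in\mathcal H$ and $\tau\ge0$ have VC dimension at most $Cd$.

Let $\mathcal T=\{0,1/n,\dots,1\}$ and $k_0=12\lceil d+\log(1/\delta)\rceil$. We may assume $k_0\le n$, since (6) is trivial when $\eta_\varepsilon\ge1$. The *levels* are the integers $i\ge1$ with $2^i\le8n/k_0$. Put
$$k_i=2^ik_0,\qquad\theta_i=\sqrt{i\,2^{-i}}\le1,\qquad\delta_i=4^{-i}\delta.$$
Since $\theta_i^2k_i=ik_0$, we have
$$d\log\frac{Ck_i}{\theta_id}+d\log\frac2{\theta_i}+\log\frac1{\delta_i}\le C\theta_i^2k_i. \tag{8}$$
In Steps 1 to 3 we fix a level and write $k=k_i$ and $\theta=\theta_i$.

**Step 1: committees.** Call $(h,\tau)\in\mathcal H\times\mathcal T$ *admissible* for a sample $S$ if $\operatorname{Err}(h,\tau)$ contains at most $k$ points of $S$.

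Start with an empty committee and with $U$ equal to the whole space. Run through $\tau\in\mathcal T$ in increasing order. At stage $\tau$, look for an admissible $(h,\tau)$ such that either the committee is empty or
$$|S\cap U\setminus\operatorname{Err}(h,\tau)|>\theta k.$$
While such a pair exists, add it to the committee and replace $U$ by $U\cap\operatorname{Err}(h,\tau)$. Ties are broken by a fixed rule. Let $U_\tau(S)$ be the set $U$ at the end of stage $\tau$.

After the first addition, $|S\cap U|\le k$. Every further addition removes more than $\theta k$ points. So the committee never has more than $2/\theta$ members. By V2 and (8), the unions and intersections of their error sets range over classes of VC dimension at most $C(d/\theta)\log(2/\theta)\le C\theta k$.

By construction, if $(h,\tau)$ is admissible for $S$, then the committee is nonempty after stage $\tau$ and
$$|S\cap U_\tau(S)\setminus\operatorname{Err}(h,\tau)|\le\theta k. \tag{9}$$

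**Step 2: corridors.** Build a committee on each of Hanneke's subsamples $S_1,\dots,S_J$ of the first sample. Call $\tau$ *live* if all committees are nonempty after stage $\tau$.

For live $\tau$, consider in each committee the smallest and the largest prediction at $x$ among the members present after stage $\tau$. Let $l_\tau(x)$ be the median of the $J$ smallest predictions, and $u_\tau(x)$ the median of the $J$ largest. Then $l_\tau\le u_\tau$. Moreover, $l_\tau$ decreases and $u_\tau$ increases with $\tau$. Define
$$h^\tau=\max\{l_\tau,\min\{h,u_\tau\}\}.$$

*Claim 1. With probability at least $1-\delta_i$, all sets $\operatorname{Err}(h^\tau,\tau)$ with $h\in\mathcal H$ and $\tau$ live lie in one set $V$ with $P(V)\le Ck/(\theta n)$.*

Let $G(S)$ be the union of the error sets of all members of the final committee on $S$. It contains at most $2k/\theta$ points of $S$. Let $V$ be the set of points in a majority of the $G(S_j)$. Lemma A.1 gives the bound on $P(V)$.

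If $h^\tau(x)\le c<y-\tau$, then $l_\tau(x)\le c$. So a majority of the committees have a member $(h',\tau')$ with $\tau'\le\tau$ and $h'(x)\le c<y-\tau'$. The point therefore lies in $V$. The case $y+\tau<c<h^\tau(x)$ is symmetric and uses $u_\tau$.

*Claim 2. Fix $(h,\tau)\in\mathcal H\times\mathcal T$ with $P(\operatorname{Err}(h,\tau))\le k/(2n)$. With probability at least $1-2\delta_i$, the radius $\tau$ is live and*
$$P(\operatorname{Err}(h^\tau,\tau))\le P(\operatorname{Err}(h,\tau))+C\theta k/n.$$

By Chernoff's bound, the pair is admissible for the whole first sample, except with probability $e^{-k/6}\le\delta_i$. It is then admissible for every $S_j$, so $\tau$ is live.

Let $G(S)=U_\tau(S)\setminus\operatorname{Err}(h,\tau)$ if the pair is admissible for $S$, and $G(S)=\emptyset$ otherwise. This rule is used only in the analysis. By (8), (9) and Lemma A.1, the majority set of the $G(S_j)$ has probability at most $C\theta k/n$, except with probability $\delta_i$. It remains to show that this set contains $\operatorname{Err}(h^\tau,\tau)\setminus\operatorname{Err}(h,\tau)$.

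Suppose $h^\tau(x)\le c<y-\tau$ but $h(x)>c$. Then $h$ was clipped from above, so $u_\tau(x)\le c$. Hence in a majority of the committees, *every* member $(h',\tau')$ present after stage $\tau$ satisfies $h'(x)\le c<y-\tau'$. For these committees the point lies in $U_\tau(S_j)$, and thus in $G(S_j)$. The other case is symmetric and uses $l_\tau$.

**Step 3: candidates.** Condition on the first sample and on the event of Claim 1. Let $\mathcal E$ be the class of all sets $\operatorname{Err}(h^\tau,\tau)$ with $h\in\mathcal H$ and $\tau$ live. We have
$$\{c<h^\tau\}=\{c<l_\tau\}\cup\big(\{c<h\}\cap\{c<u_\tau\}\big),$$
and the families $\{c<l_\tau\}$ and $\{c<u_\tau\}$ are nested. By V2, both $\mathcal E$ and the class of its symmetric differences have VC dimension at most $Cd$.

For each trace of $\mathcal E$ on the second sample, choose a pair $(h^\tau,\tau)$ that realizes it with the *smallest* possible $\tau$. The triples $(h^\tau,\tau,\theta)$ are the candidates of level $i$. They share the weight $2^{-i}$ equally.

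*Claim 3. With probability at least $1-3\delta_i$, every candidate of level $i$ has $\log(1/(\pi\delta))\le C\theta^2k$, and any two sets of $\mathcal E$ with the same trace differ in probability by at most $C\theta^2k/n$.*

Enlarge $V$ so that $P(V)=p:=\min\{1,Ck/(\theta n)\}$, with $C$ large. Let $N$ be the number of points of the second sample in $V$. If $p=1$, then $N=n$. Otherwise Chernoff's bound gives $np/2\le N\le2np$, except with probability $2\delta_i$.

All sets of $\mathcal E$ lie in $V$. So by V1 and (8) there are at most $\exp(C\theta^2k)$ traces, which proves the first assertion. Given $N$, the points in $V$ are independent with law $P(\cdot\mid V)$. By V3 and (8), a symmetric difference that misses them has probability at most $p\cdot C\theta^2k/N\le C\theta^2k/n$.

**Step 4: aggregation.** Apply Proposition 3.5, with the third sample, to the candidates of all levels. The list is nonempty because every pair is admissible at the top level. This defines $\hat h$.

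Put $v(\tau)=\inf_{h\in\mathcal H}P(\operatorname{Err}(h,\tau))$. For each integer $1\le m\le2n/k_0$, let $\tau_m$ be the smallest point of $\mathcal T$ with $v(\tau_m)<mk_0/n$, if there is one. Choose $h_m\in\mathcal H$ with $P(\operatorname{Err}(h_m,\tau_m))<mk_0/n$. Assign $m$ to the level $i$ with $2m\le2^i<4m$.

The pair $(h_m,\tau_m)$ does not depend on the data and satisfies the hypothesis of Claim 2 at its level. At most $2^i$ pairs are assigned to level $i$. Hence all three claims, for all levels and all these pairs, hold together with Proposition 3.5, except with probability $C\delta$.

Work on this event and fix $\tau\in[0,1]$. Round $\tau$ down to $\tau'\in\mathcal T$, and let $m=\lfloor nv(\tau')/k_0\rfloor+1$. Then $\tau_m$ exists and $\tau_m\le\tau$. Since $v$ is 1-Lipschitz,
$$mk_0/n\le v(\tau)+2k_0/n. \tag{10}$$

Let $i$ be the level of $m$. Let $(\bar h,\bar\tau,\theta_i)$ be the candidate of level $i$ with the same trace as $\operatorname{Err}(h_m^{\tau_m},\tau_m)$. By minimality, $\bar\tau\le\tau_m\le\tau$. By Claims 2 and 3,
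$$P(\operatorname{Err}(\bar h,\bar\tau))\le mk_0/n+C\theta_ik_i/n.$$
Proposition 3.5, Claim 3, the bound $mk_0\le k_i$ and (10) now give
$$\mathbb E(L_{\hat h}-2\tau)^+\le\mathbb E(L_{\hat h}-2\bar\tau)^+\le\frac{5mk_0}n+\frac{C\theta_ik_i}n\le5v(\tau)+\frac{Ck_0}n\sqrt{i\,2^i}.$$

For every $\varepsilon\in(0,1]$,
$$\sqrt{i\,2^i}\le\varepsilon2^i+C\log(2/\varepsilon)/\varepsilon.$$
This is clear if $i\le\varepsilon^22^i$. Otherwise $i\le C\log(2/\varepsilon)$ and $\sqrt{i2^i}\le i/\varepsilon$. Finally, $2^ik_0/n\le4v(\tau)+8k_0/n$ by (10). Hence
$$\mathbb E(L_{\hat h}-2\tau)^+\le(1+C\varepsilon)\,5v(\tau)+\frac{Ck_0\log(2/\varepsilon)}{\varepsilon n}.$$
Since $5v(\tau)=\inf_h\mathbb E(L_h-\tau)^+$, replacing $\varepsilon$ by $\varepsilon/C$ proves (6). ∎

### A.3 Proof of Theorem 5.1

Again we use three samples of size $n$ and allow failure probability $C\delta$. An auxiliary uniform coordinate makes $P$ atomless. Put $s=\eta_\varepsilon/\varepsilon$ and $k=\lceil sn\rceil$. Enlarging the constant in $\eta_\varepsilon$, we have $sn\ge6(d+\log(1/\delta))$. We may assume that $s$ is below a small absolute constant, since otherwise $A$ can be the whole space. Define
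$$B_*=\inf\{b\ge0:P(L_h>b)\le s/2\text{ for some }h\in\mathcal H\}.$$
Every $h\in\mathcal H$ satisfies $P(L_h\ge B_*)\ge s/2$, and therefore
$$B_*\min(t,s)\le2K_t(L_h)\qquad\forall t\in(0,1]. \tag{11}$$

**Step 1: a centre.** For a sample $S$, let $(h_S,B_S)$ minimize $b\ge0$ over the pairs $(h,b)$ for which at most $k$ points of $S$ have $|y-h(x)|>b$. The minimum is attained by the assumption on $\mathcal H$.

For each $b>B_*$, Chernoff's bound shows that the first sample has $B_S\le b$ with probability at least $1-\delta$. Letting $b\downarrow B_*$, we get $B_S\le B_*$ with probability at least $1-\delta$. The same inequality then holds for all subsamples.

For the fixed number $B_*$, the sets $\{|y-h(x)|>B_*\}$ have VC dimension at most $Cd$. Apply Lemma A.1 with $G(S)=\{|y-h_S(x)|>B_*\}$ if $B_S\le B_*$, and $G(S)=\emptyset$ otherwise. Let $g$ be the pointwise median of $h_{S_1},\dots,h_{S_J}$. If $|y-g(x)|>B_*$, then the point lies in a majority of the $G(S_j)$. So $P(L_g>B_*)\le p:=Cs$, where $p\ge s$.

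**Step 2: a scale.** Let $B\ge0$ be the smallest number exceeded by at most $2pn$ residuals of $g$ on the second sample. Apply Chernoff's bound at $B_*$ and at the upper $4p$-quantile of $L_g$. Except with probability $2\delta$,
$$B\le B_*\qquad\text{and}\qquad P(L_g>B)\le4p.$$
If $B=0$, output $g$ and take $A=\{L_g>0\}$.

**Step 3: learning in the window.** Otherwise clip the label and all hypotheses to $[g(x)-B,g(x)+B]$. Clipping increases neither the losses nor the pseudo-dimension. Map the window affinely onto $[0,1]$, apply Proposition 3.3 to the third sample, and map the result back to obtain $\hat h$.

Let $L'$ be the loss of $\hat h$ against the clipped label. Fix $h\in\mathcal H$ and put $\Lambda=2D_{(1+\varepsilon)/2}L_h$. As in the proof of Theorem 3.1,
$$K_t(L')\le K_t(\Lambda)+2B\eta_\varepsilon=K_t(\Lambda)+2B\varepsilon s\qquad\forall t. \tag{12}$$

Let $q=(L')^*(s)$ and
$$A=\{L_g>B\}\cup\{L'>q\}.$$
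This event does not depend on $h$ or $R$, and $P(A)\le4p+s\le Cs$. Outside $A$ the label is not clipped, so $L_{\hat h}\chi_{A^c}\le\min(L',q)$. For $t\le s$, inequality (12) and the concavity of $t\mapsto K_t(\Lambda)$ give
$$K_t(L_{\hat h}\chi_{A^c})\le tq\le\frac tsK_s(L')\le K_t(\Lambda)+2B\varepsilon t.$$
For $t\ge s$ we use (12) directly. Together with (11), this yields for all $t$
$$K_t(L_{\hat h}\chi_{A^c})\le K_t(\Lambda)+2B\varepsilon\min(t,s)\le K_t(\Lambda)+4\varepsilon K_t(L_h).$$
By (4) and (5), $R(L_{\hat h}\chi_{A^c})\le(\rho_R+6\varepsilon)R(L_h)$ for all $R\in\mathcal R$. Replace $\varepsilon$ by $\varepsilon/6$. ∎

### A.4 Plain Language Summary

Some users of a prediction system care about its typical error, while others care mostly about its worst errors. Standard training methods ask the engineer to take one of these views in advance, and a model trained for one view can be very poor under another. We show how to train a single model that serves all of these views. Given enough data, its average error is as low as that of any model in the comparison class. Judged by any of the more cautious standards, it is at most twice as bad as the comparison model built specifically for that standard. No method can promise a smaller factor, and none can make do with much less data.
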